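# Rerandomization without finite-sample harm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization never lowers the asymptotic precision of a treatment effect estimator, but it can lower precision in a finite sample, even when individuals are independent and identically distributed. In this paper, we ask whether this risk is a necessary price of the gain, and show that it is not. We prove that for every covariate matrix there is a design whose assignment correlations are exactly the negated off-diagonal entries of the hat matrix. Under any such design, the unadjusted estimator is at least as precise as under complete randomization, at every sample size $n$, for every number of covariates $q$, and in every super-population. For bounded outcomes, its scaled variance exceeds that of ideal rerandomization by at most $O(q/n)$, with no condition on the covariates, and no design improves this order. We then make ordinary rerandomization harmless by altering it with vanishing probability, so that existing asymptotic theory applies unchanged. Finally, we extend the guarantee to unequal allocation and to kernel designs that attain the semiparametric efficiency bound.

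## 1 Introduction

Rerandomization (Morgan and Rubin, 2012) redraws a treatment allocation until the Mahalanobis distance between the covariate means of the two arms is below a threshold. It multiplies the asymptotic variance of the unadjusted estimator by $1-(1-v)R^2$, where $v<1$ depends on the threshold and $R^2$ is the share of variance explained by the covariates (Li et al., 2018). With a vanishing threshold, it attains the ideal factor $1-R^2$ under conditions on the covariates (Y. Wang and X. Li, 2022). Working in a super-population, Wang and Li (2024) extended the fixed-threshold theory to M-estimators and debiased machine learning estimators. In each case the factor is at most one.

However, the supplement of Wang and Li (2024) gives a three-person example in which rerandomization increases the variance. This leaves a natural question. Is there a design that keeps the asymptotic gain of rerandomization and is never less precise than complete randomization, whatever the sample size and the super-population?

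For a fixed finite population the answer is no, because a design that reduces the variance for some outcomes must increase it for others (Efron, 1971; Wu, 1981; Kallus, 2018). The Gram–Schmidt walk (Harshaw et al., 2024) and its kernel version (Cytrynbaum, 2026) control this trade-off through a robustness parameter, and the walk's covariance bound allows an inflation factor strictly above one. Under random sampling, stratification on prespecified cells is a classical harmless device; see Pashley and Miratrix (2022) for the role of the sampling model. But the number of cells in a grid grows exponentially with the number of covariates. For rerandomization, the exact variance formula of Morgan and Rubin (2012) assumes normality, and Ribeiro Junior and Branson (2025) studied finite samples by simulation.

In this paper, we answer the question affirmatively. First, we show that the hat matrix of the covariates can always be realized exactly by the correlations of a design. We deduce this by duality from a theorem of Ball and Prodromou (2009) on sections of the cube. Earlier ways of shaping a design's covariance include the cube method (Deville and Tillé, 2004) and Gaussian rounding (Guo et al., 2025). Next, we show that an off-diagonal entry of the hat matrix is a positive semidefinite kernel in the two observations that index it. Averaging over a random sample therefore makes the variance reduction nonnegative for every outcome model. Then, we use these two facts to repair ordinary rerandomization. We also observe that no method of analysis offers such a guarantee under complete randomization. Thus design and adjustment, although asymptotically interchangeable (Li and Ding, 2020; Wang and Li, 2024), differ in what they can promise in finite samples.

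Section 2 sets out the framework, Section 3 gives the main results, and Section 4 gives examples. Sections 5 and 6 treat unequal allocation and kernels, and Section 7 discusses limitations. A sampling algorithm and all proofs are in the Supplementary Material.

## 2 Notation, rerandomization, and harmless designs

### 2.1 Assumptions and estimands

Individual $i=1,\dots,n$ has complete data $W_i$, including covariates $X_i\in\mathbb R^q$ and potential outcomes $Y_i(1),Y_i(0)$. Let $O_i(a)$, a function of $(W_i,a)$, be the data observed under treatment $a$, and let $O_i=O_i(A_i)$. A *design* draws the assignments $A_1,\dots,A_n\in\{0,1\}$ using the covariates and independent randomness.

**Assumption 1 (Super-population sampling).** $W_1,\dots,W_n$ are independent and identically distributed.

We place no condition on the covariates unless one is stated. Except in Section 5, $n=2m\ge4$ and each arm has $m$ individuals.

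A *linear estimator* is $\widehat\Delta=n^{-1}\sum_i\psi(O_i)$, where $\psi$ is a fixed function and $\psi_a=\psi\{O(a)\}$ has finite variance. Its estimand is $\Delta^*=E[\psi_1+\psi_0]/2$. The unadjusted estimator has $\psi=2(2A-1)Y$ and $\Delta^*=E[Y(1)-Y(0)]$. Define
$$
g=\frac{\psi_1-\psi_0}{2},\qquad \mu(X)=E[g\mid X],\qquad V=\frac{Var(\psi_1)+Var(\psi_0)}{2},
$$
and assume $V>0$. Define $R^2$ by
$$
VR^2=Var(g)-\inf_\beta Var(g-\beta^\top X),
$$
where $\beta$ ranges over vectors for which $\beta^\top X$ has finite variance. Under complete randomization the arms are independent random samples, so $nVar(\widehat\Delta)=V$ exactly. Independent coin flips give $V+(Eg)^2\ge V$.

We call a design **harmless** if $E\widehat\Delta=\Delta^*$ and $nVar(\widehat\Delta)\le V$ for every population and every linear estimator.

### 2.2 Complete randomization and rerandomization

We describe allocations through permuted blocks of size two. Block $b=1,\dots,m$ consists of individuals $2b-1$ and $2b$. We set $Z_b=1$ if the first is treated and $Z_b=-1$ if the second is. The blocks do not depend on the covariates. By Assumption 1, independent fair signs give $\widehat\Delta$ the same distribution as complete randomization.

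Let $D_b=X_{2b-1}-X_{2b}$, let $\mathbf D$ be the matrix with rows $D_b^\top$, and let $\mathbf H$ be the orthogonal projection onto its column space. We call $\mathbf H$ the hat matrix.

With $\mathbf S=\sum_i(X_i-\overline X)(X_i-\overline X)^\top$, *ordinary rerandomization* draws $Z$ uniformly from
$$
\{z\in\{-1,1\}^m:\ z^\top\mathbf D\mathbf S^{-1}\mathbf D^\top z<t\}.
$$
If this set is empty or $\mathbf S$ is singular, it uses independent signs. This is the stratified rerandomization of Wang and Li (2024) with one stratum and block size two. We write $v_{q,t}=P(\chi^2_{q+2}<t)/P(\chi^2_q<t)$.

### 2.3 Limits of ordinary rerandomization and covariate adjustment

Harm from rerandomization does not require a small sample or unequal arms.

**Proposition 1.** Fix $q$ and $0<t<q$. There is $\eta>0$ such that, for every sufficiently large even $n$, some population with $Y(1)=Y(0)\in[0,1]$ gives the unadjusted estimator a mean squared error of at least $\eta$ under ordinary rerandomization.

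Under complete randomization the same error is at most $1/n$. The condition $t<q$ covers every nominal acceptance rate up to one half. The populations depend on $n$ and contain rare outliers, a difficulty also noted by Y. Wang and X. Li (2022).

**Proposition 2.** Under complete randomization, suppose that an estimator of $E[Y(1)-Y(0)]$ has mean squared error no larger than that of the unadjusted estimator in every population. Then the two estimators are almost surely equal whenever each $Y(a)$ has a conditional density given $X$.

Proposition 2 follows from the admissibility of the normal mean. It shows that, for continuous outcomes, a gain without risk must come from the design.

## 3 Finite-sample theory for harmless designs

### 3.1 Hat designs

**Theorem 1.** Let $\mathbf H$ be any symmetric $m\times m$ matrix with $\mathbf 0\preceq\mathbf H\preceq\mathbf I$. There is a distribution on $\{-1,1\}^m$, invariant under $Z\mapsto-Z$, such that
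$$
E[Z_bZ_{b'}]=-H_{bb'}\qquad\text{for all } b\ne b'.
$$

The right side cannot be multiplied by a universal constant $c>1$. For $m=3$ and $H_{bb'}\equiv1/3$, this would give $E(Z_1+Z_2+Z_3)^2=3-2c<1$, which is impossible. When $\mathbf H\preceq(1-2\delta)\mathbf I$, Supplementary Material A gives an exact sampler whose cost is polynomial in $m$ and $1/\delta$.

For $c\in[0,1]$, a **hat design of strength $c$** is any design satisfying
$$
E[Z_b\mid X_1,\dots,X_n]=0,\qquad E[Z_bZ_{b'}\mid X_1,\dots,X_n]=-cH_{bb'}\quad(b\ne b'),
$$
where $\mathbf H$ is the hat matrix. Such designs exist by Theorem 1 applied to $c\mathbf H$. A measurable choice is the solution whose probability vector has the least Euclidean norm.

**Theorem 2.** Given Assumption 1, every hat design is harmless. More precisely, let $F_b=\mu(X_{2b-1})-\mu(X_{2b})$. Then $E\widehat\Delta=\Delta^*$ and
$$
nVar(\widehat\Delta)=V(1-cR_n^2),\qquad R_n^2=\frac{m-1}{2V}E[H_{12}F_1F_2], \tag{1}
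$$
where
$$
\max\Big\{0,\ R^2-\frac{E[H_{11}F_1^2]}{2V}\Big\}\le R_n^2\le1,\qquad E[H_{11}]\le\frac{2q}{n}. \tag{2}
$$
For a fixed population with $E\|X\|^2<\infty$, we have $R_n^2\to R^2$.

The main content of Theorem 2 is that $R_n^2\ge0$. In a realized sample, $\sum_{b\ne b'}H_{bb'}F_bF_{b'}$ can be negative, since its matrix has trace zero. Its expectation is never negative. This holds for nonlinear outcome models, for heavy-tailed or collinear covariates, and for $q>n$.

The guarantee costs nothing to first order. Since $0\le H_{11}\le1$, the term $E[H_{11}F_1^2]$ vanishes along any sequence of populations with $q=o(n)$ and uniformly integrable $g^2$. With $c=1$ we then have $nVar(\widehat\Delta)\le V(1-R^2)+o(1)$. For bounded outcomes, the remainder has the best possible order.

**Theorem 3.** Given Assumption 1, consider the unadjusted estimator and outcomes in $[0,1]$. Under a hat design of strength one,
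$$
nVar(\widehat\Delta)\le\min\Big\{V,\ V(1-R^2)+\frac{4q}{n}\Big\}.
$$
Conversely, if $1\le q<n$, then for every design with equal arms there is a population with
$$
nE(\widehat\Delta-\Delta^*)^2\ge V(1-R^2)+\frac{0.4\,q}{n}.
$$

**Remark 1.** Given the covariates, a hat design of strength one has $Cov(Z)=\mathbf I-\mathbf H+\mathrm{diag}(\mathbf H)$. With $h=\max_bH_{bb}$, this is at most $(1+h)(\mathbf I-\mathbf H)+h\mathbf H$. For orthonormalized covariates, Harshaw et al. (2024) bound the covariance of the Gram–Schmidt walk by $\{\phi\mathbf I+(1-\phi)\mathbf H/h\}^{-1}$. At the same worst-case inflation $1/\phi=1+h$, their coefficient on $\mathbf H$ is $(1+h)/2$, compared with $h$ here.

### 3.2 Repaired rerandomization

Second moments do not determine a limiting distribution. For inference, we construct a hat design that almost always coincides with ordinary rerandomization. Write $v=v_{q,t}$ and $N=m^3$. *Repaired rerandomization* has three steps.

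1. Draw $z^{(1)},\dots,z^{(N)}$ independently by ordinary rerandomization.
2. Let $\mathbf E$ be the matrix $N^{-1}\sum_lz^{(l)}z^{(l)\top}+(1-v)\mathbf H$ with its diagonal set to zero. Let $e$ be its operator norm, and put $\varepsilon_n=4e/(4e+v)$.
3. With probability $1-\varepsilon_n$, choose uniformly among the $2N$ vectors $\pm z^{(l)}$. Otherwise, draw $Z$ from Theorem 1 applied to
$$
\mathbf H'=(1-v)\mathbf H+\frac v4\Big(\mathbf I+\frac{\mathbf E}{e}\Big).
$$

The last branch occurs only if $e>0$. Since $\mathbf 0\preceq\mathbf H'\preceq(1-v/2)\mathbf I$, the sampler in Supplementary Material A applies to it.

**Theorem 4.** Repaired rerandomization is a hat design of strength $1-v_{q,t}$. Given Assumption 1, it therefore satisfies, for every $n$ and every population,
$$
nVar(\widehat\Delta)=V\{1-(1-v_{q,t})R_n^2\}\le V .
$$
Suppose further that the population and $t$ are fixed, with $Var(X)$ finite and positive definite. Then $E\varepsilon_n\to0$, and the total variation distance between the laws of $(W_i,A_i)_{i\le n}$ under repaired and ordinary rerandomization tends to zero.

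Theorem 4 answers our question. The Morgan–Rubin variance formula becomes an identity, with $R_n^2\in[0,1]$ in place of $R^2$. At the same time, every limit in probability or in distribution carries over from ordinary rerandomization. In particular, the limit laws and confidence intervals of Wang and Li (2024) for M-estimators and machine learning estimators remain valid under their conditions.

## 4 Examples

**Example 1 (Six individuals).** Suppose $q=1$ and $(D_1,D_2,D_3)=(1,2,3)$. The probabilities $P(z)=(1-\sum_{b<b'}H_{bb'}z_bz_{b'})/8$ define a hat design of strength one. The absolute imbalance $|\sum_bZ_bD_b|$ takes the values $0,2,4,6$ with probabilities $21/56,\ 19/56,\ 13/56,\ 3/56$. Its mean square is $7$, against $14$ for independent signs.

**Example 2 (Normal covariates).** Suppose $X$ is nonsingular normal, $\mu$ is affine, and $q<m$. The vector $(F_b)$ lies in the column space of $\mathbf D$, so the lower bound in (2) is an equality. The orthogonal factor in the polar decomposition of $\mathbf D$ is uniformly distributed and independent of $\mathbf D^\top\mathbf D$. Hence $H_{11}\sim\mathrm{Beta}\{q/2,(m-q)/2\}$ and $E[H_{11}F_1^2]=(m/q)E[H_{11}^2]E[F_1^2]$. This gives
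$$
R_n^2=\frac{n-2q}{n+4}\,R^2 .
$$
With two covariates, strength one retains 76% of the ideal gain at $n=30$ and 98% at $n=400$.

**Example 3 (Estimating equations).** For a vector-valued estimating function and any fixed $\theta$, apply Theorem 2 to linear combinations of $n^{-1}\sum_i\psi(O_i;\theta)$. Its covariance matrix is no larger than under complete randomization. Theorem 2 also covers the empirical distribution functions of the arms, and doubly robust estimators with prespecified outcome and missingness models.

**Example 4 (Ignoring the design).** Let $\overline Y_a$ and $s_a^2$ be the sample mean and variance in arm $a$. Under a hat design,
$$
E[s_a^2]=\frac m{m-1}\big[Var\{Y(a)\}-Var(\overline Y_a)\big]\ge Var\{Y(a)\},
$$
because $\overline Y_a$ is a linear estimator. The usual variance estimator $(s_1^2+s_0^2)/m$ is therefore conservative in expectation at every sample size.

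## 5 Extensions to unequal allocation

Let a fraction $\pi\in(0,1)$ be treated, and let $n=mk$ with $m\ge2$ and $\pi k$ an integer. Now
$$
\Delta^*=\pi E\psi_1+(1-\pi)E\psi_0,\qquad V=\pi Var(\psi_1)+(1-\pi)Var(\psi_0),
$$
and the expression defining $VR^2$ is multiplied by $4\pi(1-\pi)$. Again $V/n$ is the variance under complete randomization.

The complement of an allocation has the wrong arm sizes, so we replace it by an antithetic partner. Form $m$ consecutive blocks of size $k$. Independently in each block, and by the same rule, draw two allocations $a^+,a^-\in\{0,1\}^k$, each uniform among those with $\pi k$ ones. Choose their joint law, given the block's covariates, to minimize the conditional mean of
$$
\Big\|\sum_i(a_i^++a_i^--2\pi)X_i\Big\|^2 .
$$
Put $D_b=\sum_i(a_i^+-a_i^-)X_i$, with the sum over block $b$. Draw $Z$ from Theorem 1 applied to the hat matrix of these vectors. Block $b$ receives $a^+$ if $Z_b=1$ and $a^-$ otherwise.

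**Theorem 5.** Given Assumption 1, this design is harmless for all $m$, $k$ and $\pi$. If $\pi$ and the population are fixed, $E\|X\|^2<\infty$, and $m,k\to\infty$, then $\limsup nVar(\widehat\Delta)\le V(1-R^2)$.

**Remark 2.** Given their stratum labels, individuals in the same stratum are independent and identically distributed. Applying our designs separately to the complete blocks of each stratum therefore does no harm relative to stratified block randomization.

## 6 Efficient inference with kernels

We return to equal arms. Fix $\lambda>0$ and a measurable positive semidefinite kernel $\kappa$ with separable reproducing kernel Hilbert space $\mathcal H$, both chosen without reference to the data. Put $D_b=\kappa(X_{2b-1},\cdot)-\kappa(X_{2b},\cdot)$, and let $\mathbf K$ be the Gram matrix of the $D_b$. A *kernel hat design* applies Theorem 1 to $\mathbf H=\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}$.

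Let $\mu_a(X)$ and $\sigma_a^2(X)$ be the conditional mean and variance of $Y(a)$. The semiparametric efficiency bound (Hahn, 1998) is
$$
V_{\rm eff}=Var\{\mu_1(X)-\mu_0(X)\}+2E[\sigma_1^2(X)+\sigma_0^2(X)].
$$

**Theorem 6.** Given Assumption 1, every kernel hat design is harmless. Suppose further that the population is fixed with finite outcome variances, $\kappa$ is bounded, $\mathcal H$ is dense in $L_2(P_X)$, $\lambda\to\infty$, and $\lambda/n\to0$. Then the unadjusted estimator satisfies
$$
nVar(\widehat\Delta)\to V_{\rm eff},\qquad\sqrt n(\widehat\Delta-\Delta^*)\xrightarrow{d}N(0,V_{\rm eff}).
$$

A Gaussian kernel meets the density condition for every covariate distribution (Steinwart and Christmann, 2008, Theorem 4.63). With this kernel and $\lambda=\sqrt n$, the unadjusted estimator has the same limit as the efficient machine learning estimator in every population. Efficiency through kernel balance is known (Kallus, 2018; Cytrynbaum, 2026). Theorem 6 adds that no choice of kernel, bandwidth or penalty can do worse than complete randomization at any sample size.

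## 7 Discussion

Under random sampling, the trade-off between balance and robustness can be removed exactly. Ordinary rerandomization does not remove it, but an asymptotically invisible modification does.

Our exact guarantees concern variances of linear estimators, and they rely on Assumption 1. For nonlinear M-estimators, Theorem 4 gives only asymptotic conclusions. For general hat designs with growing $q$, we have not proved a central limit theorem or exponential tail bounds. Our sampler has polynomial cost but is not designed for speed, and we have not studied it numerically. A fast sampler with subgaussian tails would be a useful next step.

# Supplementary Material

## A Sampling algorithm

Suppose $\mathbf 0\preceq\mathbf H\preceq(1-2\delta)\mathbf I$ with $0<\delta<1/2$. We use Lemma 1 below as the oracle in the iteration of Gilbert (1966). Turning an approximate optimizer into a distribution follows the idea of Carr and Vempala (2002). We count real arithmetic operations and eigendecompositions. Norms and inner products in this section are Frobenius, and $\mathbf M^\circ$ denotes $\mathbf M$ with its diagonal set to zero.

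Put $\mathbf T=-\mathbf H^\circ/(1-\delta)$. Maintain a symmetric distribution of signs with $\mathbf M=(E[ZZ^\top])^\circ$, starting from independent signs, and let $\mathbf B=\mathbf T-\mathbf M$. If $\mathbf B\neq\mathbf 0$, the matrix
$$
\frac{\mathbf H}{1-\delta}+\frac\delta2\Big(\mathbf I-\frac{\mathbf B}{\|\mathbf B\|}\Big)
$$
lies between $\mathbf 0$ and $\mathbf I$. Lemma 1 therefore supplies $z$ such that $\mathbf J=(zz^\top)^\circ-\mathbf M$ satisfies
$$
\langle\mathbf B,\mathbf J\rangle\ge\|\mathbf B\|^2+\frac\delta2\|\mathbf B\| .
$$
By Cauchy–Schwarz, $\|\mathbf J\|\ge\|\mathbf B\|$ and $p=\langle\mathbf B,\mathbf J\rangle/\|\mathbf J\|^2\in(0,1]$. Mix the current distribution with the uniform distribution on $\pm z$, giving the latter weight $p$. Since $\|\mathbf J\|\le2m$, this multiplies $\|\mathbf B\|^2$ by at most $1-\delta^2/(16m^2)$.

Initially $\|\mathbf B\|\le m$. After $O\{m^2\delta^{-2}\log(m/\delta)\}$ steps, $\|\mathbf B\|\le\delta/m$, so $\sum_{b<b'}|B_{bb'}|\le\delta$. Now sample as follows.

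- With probability $1-\delta$, use the current distribution.
- For each $b<b'$, with probability $(1-\delta)|B_{bb'}|$, draw independent signs and then reset $Z_{b'}=\mathrm{sign}(B_{bb'})Z_b$.
- With the remaining probability, draw independent signs.

The off-diagonal second moments are exactly $(1-\delta)(\mathbf M+\mathbf B)=-\mathbf H^\circ$.

## B Proofs

### B.1 Lemmas

Ball and Prodromou (2009) proved that a positive semidefinite quadratic form on a subspace of $\mathbb R^m$ is at least its trace at some point of that subspace in $[-1,1]^m$. Lemma 1 is a direct consequence. We include the argument because the algorithm uses it.

**Lemma 1.** Let $\mathbf B$ be symmetric with zero diagonal. With one eigendecomposition and polynomially many further operations, one can find $z\in\{-1,1\}^m$ such that $z^\top\mathbf Bz\ge-\mathrm{tr}(\mathbf B\mathbf H)$ for all $\mathbf 0\preceq\mathbf H\preceq\mathbf I$.

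*Proof.* Let $\alpha_1\ge\dots\ge\alpha_r>0$ be the positive eigenvalues, with orthonormal eigenvectors $u_j$, and set $\alpha_{r+1}=0$. Define
$$
L_k=\mathrm{span}(u_1,\dots,u_k),\qquad Q_k(y)=\sum_{j\le k}(\alpha_j-\alpha_{k+1})(u_j^\top y)^2 .
$$
Starting from $y_0=0$, we construct $y_k\in L_k\cap[-1,1]^m$ with $Q_k(y_k)\ge\sum_{j\le k}(\alpha_j-\alpha_{k+1})$.

Begin at $y=y_{k-1}$. If fewer than $k$ coordinates of $y$ equal $\pm1$, some nonzero $w\in L_k$ vanishes on all such coordinates. The line through $y$ in direction $w$ meets the cube in a segment. Both endpoints have an additional coordinate equal to $\pm1$. Because $Q_{k-1}$ is convex, moving to one of them does not decrease it. Repeating this step gives $y_k$ with $\|y_k\|^2\ge k$ and $Q_{k-1}(y_k)\ge Q_{k-1}(y_{k-1})$. On $L_k$ we have $Q_k(y)=Q_{k-1}(y)+(\alpha_k-\alpha_{k+1})\|y\|^2$, which completes the induction.

Thus $y_r^\top\mathbf By_r=Q_r(y_r)\ge\sum_j\alpha_j$. Since $\mathbf B$ has zero diagonal, $y^\top\mathbf By$ is affine in each coordinate. We can therefore move the coordinates to $\pm1$, one at a time, without decreasing it. Finally, $\mathrm{tr}\,\mathbf B=0$ gives $-\mathrm{tr}(\mathbf B\mathbf H)=\mathrm{tr}\{\mathbf B(\mathbf I-\mathbf H)\}\le\sum_j\alpha_j$. ∎

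**Lemma 2.** Let $(G_b,D_b)$, $b=1,\dots,m$, be independent and identically distributed, with $EG_1^2<\infty$ and $D_b$ in a separable Hilbert space. Let $\mathbf K$ be the Gram matrix of the $D_b$. Let $\mathbf H$ be either $\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}$ with $\lambda>0$, or the projection onto the range of $\mathbf K$. Then
$$
E[H_{12}G_1G_2]\ge0. \tag{3}
$$
In the projection case, for every $\beta$ with $E\langle\beta,D_1\rangle^2<\infty$,
$$
(m-1)E[H_{12}G_1G_2]\ge E\big[2G_1\langle\beta,D_1\rangle-\langle\beta,D_1\rangle^2\big]-E[H_{11}G_1^2]. \tag{4}
$$

*Proof.* Take $\lambda>0$. Put $\Lambda=\lambda I+\sum_{b\ge3}D_b\otimes D_b$ and $u_b=\Lambda^{-1/2}D_b$ for $b=1,2$. Then
$$
H_{12}=\Big\langle D_1,\Big(\lambda I+\sum_bD_b\otimes D_b\Big)^{-1}D_2\Big\rangle=\langle u_1,(I+u_1\otimes u_1+u_2\otimes u_2)^{-1}u_2\rangle .
$$
This is the off-diagonal entry of $\mathbf C(\mathbf I+\mathbf C)^{-1}$, where $\mathbf C$ is the $2\times2$ Gram matrix of $u_1,u_2$. With $s_b=(1+\|u_b\|^2)^{-1/2}$ and $\omega_b=s_bu_b$, we have $\|\omega_b\|<1$ and
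$$
H_{12}=\frac{\langle u_1,u_2\rangle}{(1+\|u_1\|^2)(1+\|u_2\|^2)-\langle u_1,u_2\rangle^2}=s_1s_2\sum_{j\ge0}\langle\omega_1,\omega_2\rangle^{2j+1}.
$$
All terms of the series have the same sign, so their absolute values sum to $|H_{12}|\le1$. We may therefore multiply by $G_1G_2$ and integrate term by term. Given $\mathcal D=(D_3,\dots,D_m)$, the triples $(G_b,s_b,\omega_b)$, $b=1,2$, are independent and identically distributed. Hence
$$
E[H_{12}G_1G_2\mid\mathcal D]=\sum_{j\ge0}\big\|E[G_1s_1\omega_1^{\otimes(2j+1)}\mid\mathcal D]\big\|^2\ge0 .
$$
The projection case of (3) follows as $\lambda\downarrow0$, by dominated convergence.

For (4), the vector $\ell=(\langle\beta,D_b\rangle)_b$ satisfies $\mathbf H\ell=\ell$. Expanding $\|\mathbf HG-\ell\|^2\ge0$ gives $G^\top\mathbf HG\ge2G^\top\ell-\|\ell\|^2$. Subtract the diagonal terms, take expectations, and divide by $m$. ∎

**Lemma 3.** In the setting of Lemma 2, let $(U_b,G_b,D_b)$ be independent and identically distributed, with $EU_1^2<\infty$. Suppose that, given all these variables, the signs $Z_b$ have mean zero and cross moments $-cH_{bb'}$, where $c\ge0$. Then $T=\sum_b(U_b+Z_bG_b)$ has the same mean as under independent fair signs. Its variance is smaller by
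$$
cm(m-1)E[H_{12}G_1G_2]\ge0 .
$$

*Proof.* The conditional mean of $T$ is $\sum_bU_b$. Its conditional variance is $\sum_bG_b^2-c\sum_{b\ne b'}H_{bb'}G_bG_{b'}$, and independent signs correspond to $c=0$. Apply the law of total variance and (3). ∎

**Lemma 4.** Let $\boldsymbol\Gamma=E[ZZ^\top\mid X_1,\dots,X_n]$ under ordinary rerandomization. Suppose $Var(X)$ is finite and positive definite. Then, almost surely, $\max_bH_{bb}\to0$ and $\boldsymbol\Gamma-\mathbf I+(1-v_{q,t})\mathbf H\to\mathbf 0$ in operator norm.

*Proof.* Almost surely, $\mathbf S/n$ and $\mathbf D^\top\mathbf D/n$ converge to $Var(X)$, and $\max_b\|D_b\|^2/n\to0$. Fix such a sequence and put $w_b=\mathbf S^{-1/2}D_b$. Then $\sum_bw_bw_b^\top\to\mathbf I_q$ and $\max_b\|w_b\|\to0$, which gives $\max_bH_{bb}\to0$.

Let $u=u^{(m)}\in\mathbb R^m$ be any sequence of unit vectors. It suffices to consider subsequences along which $\sum_bu_bw_b$ has a limit $\rho$. Then $\|\rho\|\le1$ and $u^\top\mathbf Hu\to\|\rho\|^2$.

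Let $\xi_b$ be independent fair signs and $J=\sum_b\xi_bw_b$, so that the acceptance event is $\|J\|^2<t$. For fixed $s\in\mathbb R^q$, put $\theta_b=s^\top w_b$. We have $Ee^{is^\top J}=\prod_b\cos\theta_b\to e^{-\|s\|^2/2}$. For large $m$, expanding the square gives
$$
E\big[(u^\top\xi)^2e^{is^\top J}\big]=\Big(\prod_b\cos\theta_b\Big)\Big\{1-\Big(\sum_bu_b\tan\theta_b\Big)^2+\sum_bu_b^2\tan^2\theta_b\Big\}.
$$
Since $\max_b|\theta_b|\to0$ and $\sum_b\theta_b^2$ is bounded, this tends to $e^{-\|s\|^2/2}\{1-(s^\top\rho)^2\}$. That is the characteristic function of the density $\{1-\|\rho\|^2+(\rho^\top x)^2\}\varphi_q(x)$, where $\varphi_q$ is the standard normal density.

Apply Lévy's continuity theorem to the law of $J$ and to the probability measure $E[(u^\top\xi)^21\{J\in\cdot\}]$. It gives
$$
u^\top\boldsymbol\Gamma u=\frac{E[(u^\top\xi)^21\{\|J\|^2<t\}]}{P(\|J\|^2<t)}\to1-\|\rho\|^2+v_{q,t}\|\rho\|^2 .
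$$
Thus $u^\top\{\boldsymbol\Gamma-\mathbf I+(1-v_{q,t})\mathbf H\}u\to0$ for every sequence of unit vectors. ∎

### B.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\gamma=1/(4q^2)$, and let $e_j$ be the standard basis vectors. For each $j$, let $X=\gamma ne_j$ with probability $1/n$. Otherwise let $X$ be uniform on $\{\pm e_1,\dots,\pm e_q\}$.

Consider the event that, for each $j$, the outlier $\gamma ne_j$ occurs exactly once and at least $n/(5q^2)$ blocks consist of $e_j$ and $-e_j$. Its probability tends to $e^{-q}$. On this event $\mathbf S=\gamma^2n^2\mathbf I+O(n)$. For any allocation, write
$$
\mathbf D^\top z=\gamma n\sigma+T,
$$
where $\sigma\in\{-1,1\}^q$ records the arms of the outliers and $T$ is the signed sum of the remaining covariates.

For large $n$, an acceptable allocation exists. First sign the blocks not of the form $\{e_j,-e_j\}$ so that their contribution to $T$ has norm at most $2\sqrt m$. This is possible because random signs give a mean square of at most $4m$. Each coordinate of the running sum is now at most $\gamma n+2\sqrt m$ in absolute value. The blocks $\{e_j,-e_j\}$ each contribute $\pm2e_j$, and there are enough of them to bring coordinate $j$ within $2$ of zero.

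Every acceptable allocation has $\|\gamma n\sigma+T\|\le\gamma n\{\sqrt t+o(1)\}$, and hence $\|T\|\ge\gamma n\{\sqrt q-\sqrt t-o(1)\}$. For the outcome $Y(1)=Y(0)=\{1+\mathrm{sign}(e_j^\top X)\}/2$, we have $\Delta^*=0$ and $\widehat\Delta=(T_j+\sigma_j)/n$. Summing over $j$ shows that one of these outcomes has mean squared error at least $e^{-q}\gamma^2(\sqrt q-\sqrt t)^2/q-o(1)$. ∎

*Proof of Proposition 2.* Call the estimator $T$, and fix a covariate distribution. Let $Y(1)\sim N(\theta/2,1)$ and $Y(0)\sim N(-\theta/2,1)$, independently of $X$. In this family the unadjusted estimator $\widehat\Delta\sim N(\theta,4/n)$ is sufficient. It is admissible under squared error by Blyth (1951) and the Rao–Blackwell theorem.

The estimator $(T+\widehat\Delta)/2$ has risk at most $4/n-E_\theta(T-\widehat\Delta)^2/4$. Admissibility therefore forces $T=\widehat\Delta$ almost surely in this family. Any population with the same covariate distribution and conditional outcome densities has an observed-data law that is absolutely continuous with respect to the law at $\theta=0$. ∎

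### B.3 Proofs of Theorems 1–4

*Proof of Theorem 1.* The attainable matrices of off-diagonal second moments form the convex hull of $\{(zz^\top)^\circ:z\in\{-1,1\}^m\}$. If $-\mathbf H^\circ$ were outside this hull, separation would give a symmetric zero-diagonal $\mathbf B$ with $\max_zz^\top\mathbf Bz<-\mathrm{tr}(\mathbf B\mathbf H)$. This contradicts Lemma 1. Multiplying $Z$ by an independent fair sign makes its distribution symmetric. ∎

*Proof of Theorem 2.* Let $U_b$ be the sum of $(\psi_1+\psi_0)/2$ over block $b$, and let $G_b=g_{2b-1}-g_{2b}$. Then $n\widehat\Delta=\sum_b(U_b+Z_bG_b)$. Independent signs give $E\widehat\Delta=\Delta^*$ and $nVar(\widehat\Delta)=V$. Conditioning on the covariates shows that $E[H_{12}G_1G_2]=E[H_{12}F_1F_2]$. Lemma 3 now gives unbiasedness, (1), and $R_n^2\ge0$. The variance at $c=1$ is nonnegative, so $R_n^2\le1$.

Next, apply (4) to $(F_b,D_b)$ and use
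$$
E[2F_1\beta^\top D_1-(\beta^\top D_1)^2]=2\{Var(g)-Var(g-\beta^\top X)\}.
$$
Taking the supremum over $\beta$ gives the remaining lower bound in (2). Exchangeability gives $E[H_{11}]=E[\mathrm{rank}(\mathbf D)]/m\le2q/n$.

For the limit, we may restrict the $D_b$ to the range of $Var(X)$. The strong law then gives $F^\top\mathbf HF/n\to VR^2$ almost surely. This sequence is bounded by the uniformly integrable sequence $\|F\|^2/n$, so its expectations converge. Finally, $E[H_{11}F_1^2]\to0$ because $0\le H_{11}\le1$ and $E[H_{11}]\to0$. ∎

*Proof of Theorem 3.* Here $g=Y(1)+Y(0)\in[0,2]$, so $F_1^2\le4$. The upper bound follows from (1) and (2).

For the lower bound, let $X$ be uniform on the $q+1$ points $e_0=0,e_1,\dots,e_q$. Given signs $\sigma_0,\dots,\sigma_q$, put $Y(1)=Y(0)=(1+\sigma_j)/2$ when $X=e_j$. The outcome is affine in $X$ and the treatment has no effect, so $V(1-R^2)=0$.

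Let $T_j=\sum_{i:X_i=e_j}(2A_i-1)$, whose law does not depend on $\sigma$. With equal arms, $\widehat\Delta=n^{-1}\sum_j\sigma_jT_j$. We have $T_j^2\ge1$ whenever $e_j$ occurs an odd number of times. Averaging over independent fair signs $\sigma_j$ therefore gives
$$
E_\sigma\big[nE\widehat\Delta^2\big]=\frac1n\sum_jET_j^2\ge\frac{q+1}{2n}\Big\{1-\Big(1-\frac2{q+1}\Big)^n\Big\}\ge\frac{(q+1)(1-e^{-2})}{2n}.
$$
The right side exceeds $0.4q/n$, and some $\sigma$ attains at least the average. That $\sigma$ is not constant, so $V>0$. ∎

*Proof of Theorem 4.* Condition on the covariates and on the draws in Step 1. Both branches of Step 3 have mean zero. If $e>0$, the off-diagonal second moments are
$$
(1-\varepsilon_n)\{\mathbf E-(1-v)\mathbf H^\circ\}-\varepsilon_n\Big\{(1-v)\mathbf H^\circ+\frac v{4e}\mathbf E\Big\}=-(1-v)\mathbf H^\circ,
$$
because $\varepsilon_nv/(4e)=1-\varepsilon_n$. If $e=0$, the first branch already has these moments. The design is thus a hat design, and Theorem 2 gives the variance formula.

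Let $\widehat{\boldsymbol\Gamma}=N^{-1}\sum_lz^{(l)}z^{(l)\top}$. Then
$$
\mathbf E=(\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma)+\{\boldsymbol\Gamma-\mathbf I+(1-v)\mathbf H\}-(1-v)\,\mathrm{diag}(\mathbf H).
$$
The first term has expected squared Frobenius norm at most $m^2/N\to0$. The other two vanish in operator norm by Lemma 4. Hence $e\to0$ in probability and $E\varepsilon_n\to0$.

Choose one of the vectors $\pm z^{(l)}$ uniformly, before deciding which branch to take. Given $W_1,\dots,W_n$, this vector has the law of ordinary rerandomization. The repaired design outputs it with probability at least $1-E\varepsilon_n$, so the total variation distance is at most $E\varepsilon_n$. ∎

### B.4 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Let $U_b$ be the average of the block totals of $\psi$ under $a^+$ and $a^-$, and let $G_b=\sum_i(a_i^+-a_i^-)g_i$. Then $n\widehat\Delta=\sum_b(U_b+Z_bG_b)$, and the triples $(U_b,G_b,D_b)$ are independent and identically distributed. With independent signs, each block receives a uniform allocation independent of the data, so $E\widehat\Delta=\Delta^*$ and $nVar(\widehat\Delta)=V$. Lemma 3 proves harmlessness.

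For the limit, write $L^\pm(w)=\sum_i(a_i^\pm-\pi)w_i$ in the first block, and let $J=L^+(X)+L^-(X)$. We first show that $E\|J\|^2=o(k)$.

Let $\nu_k$ be the conditional law of $L^+(X)/\sqrt k$ given the covariates. Almost surely, the sample covariance converges to $Var(X)$ and $\max_{i\le k}\|X_i\|^2/k\to0$. Under these two conditions, the finite-population central limit theorem (Li and Ding, 2017) gives $\nu_k\to N\{0,\pi(1-\pi)Var(X)\}$ weakly. Second moments converge as well, so the convergence holds in the Wasserstein distance $W_2$. The limit is symmetric, so the $W_2$ distance between $\nu_k$ and its reflection tends to zero.

Any coupling of two copies of $\nu_k$ lifts to a coupling of uniform allocations. The minimized conditional mean of $\|J\|^2/k$ therefore tends to zero almost surely. It is at most $4\int\|x\|^2d\nu_k$, which is uniformly integrable. Hence $E\|J\|^2=o(k)$.

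Now $D_1=2L^+(X)-J=J-2L^-(X)$ and $G_1=L^+(g)-L^-(g)$. Each of $a^+$ and $a^-$ is marginally independent of the data. By Cauchy–Schwarz,
$$
E[G_1D_1]/k\to4\pi(1-\pi)Cov(X,g),\qquad E[D_1D_1^\top]/k\to4\pi(1-\pi)Var(X).
$$
Each $L^\pm(g)/\sqrt k$ converges in distribution together with its second moment, so $G_1^2/k$ is uniformly integrable. Since $E[H_{11}]\le q/m\to0$, we obtain $E[H_{11}G_1^2]/k\to0$. Taking $\beta$ in (4) to be the least squares coefficient of $g$ on $X$ yields
$$
V-nVar(\widehat\Delta)=\frac{m-1}kE[H_{12}G_1G_2]\ge VR^2-o(1).\qquad∎
$$

*Proof of Theorem 6.* Harmlessness follows from Lemma 3, as in the proof of Theorem 2.

For the unadjusted estimator, $\mu=\mu_1+\mu_0$. We have $\sqrt n(\widehat\Delta-\Delta^*)=T_1+T_2+T_3$, where
$$
T_1=\frac2{\sqrt n}\sum_i(2A_i-1)\{Y_i-\mu_{A_i}(X_i)\},\quad
T_2=\frac1{\sqrt n}\sum_i\{\mu_1(X_i)-\mu_0(X_i)-\Delta^*\},\quad
T_3=\frac1{\sqrt n}\sum_bZ_bF_b .
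$$
The conditional second moment of $\sum_bZ_bF_b$ is $F^\top(\mathbf I-\mathbf H)F+\sum_bH_{bb}F_b^2$. The first term is the minimized ridge criterion,
$$
F^\top(\mathbf I-\mathbf H)F=\min_{f\in\mathcal H}\Big\{\sum_b(F_b-\langle f,D_b\rangle)^2+\lambda\|f\|_{\mathcal H}^2\Big\}.
$$
Also $H_{bb}\le K_{bb}/\lambda\le4\bar\kappa/\lambda$, where $\bar\kappa=\sup_x\kappa(x,x)$. For every fixed $f\in\mathcal H$, it follows that
$$
ET_3^2\le Var\{\mu(X)-f(X)\}+\frac\lambda n\|f\|_{\mathcal H}^2+\frac{4\bar\kappa}\lambda Var\{\mu(X)\}.
$$
By density, $ET_3^2\to0$. Each individual is treated with conditional probability one half, so $E(T_1+T_2)^2=V_{\rm eff}$. This proves the convergence of the variance.

Given the covariates and assignments, the summands of $T_1$ are independent and centered. Their total variance is
$$
\frac2n\sum_i(\sigma_1^2+\sigma_0^2)(X_i)+\frac2n\sum_i(2A_i-1)(\sigma_1^2-\sigma_0^2)(X_i).
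$$
For bounded $w$, harmlessness gives $n^{-1}\sum_i(2A_i-1)w(X_i)\to0$ in $L_2$. Truncation extends this to convergence in $L_1$ for integrable $w$. The conditional variance therefore converges in probability to $2E[\sigma_1^2(X)+\sigma_0^2(X)]$.

Put $r_a=Y(a)-\mu_a(X)$. For each $\zeta>0$, the conditional Lindeberg sum has expectation at most $4\sum_aE[r_a^21\{2|r_a|>\zeta\sqrt n\}]$, which tends to zero. The conditional characteristic function of $T_1$ thus converges in probability to that of a fixed normal law. The term $T_2$ is a function of the covariates and obeys the classical central limit theorem. Conditioning on the covariates and assignments gives $T_1+T_2\xrightarrow{d}N(0,V_{\rm eff})$. ∎
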